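# Exact Convergence Rates and Efficient Parameter Choice for the Red-TOWER Method

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Red-TOWER method corrects a wavelet regularization of order $p$ by a discontinuous shrinking function, and its known convergence theory concerns the Sobolev space $H^p$. We consider Gaussian noise with known, comparable variances and a correlation matrix of bounded norm, and we give a new data-driven choice of the regularization parameter. For every signal, its risk is at most $R+C(1+R)^{4/5}$, where $R$ is the risk of the best fixed parameter. Here risks are measured in units of the noise variance of a coefficient, and $C$ does not depend on the sample size. The same inequality holds for Hard-TOWER, Soft-TOWER, and hard-thresholding. For every $p>0$, we obtain convergence rates of Red-TOWER on Besov balls of regularity $\alpha$ and integrability $r\le2$ with $\alpha>1/r-1/2$, and we prove that they are exact when $\alpha\ge1/r$. For white noise and $p>1/2$, we show that generalized cross validation (GCV) and the Mallows criterion can miss the best Red-TOWER risk by a power of the sample size.

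**Index Terms—** Besov spaces, convergence rate, denoising, generalized cross validation, oracle inequality, regularization, thresholding, TOWER, wavelets.

## I. INTRODUCTION

Most wavelet methods for removing noise depend on a parameter that must be chosen from the data. Two kinds of guarantee can be sought for such a choice. The first is an optimal convergence rate over a class of signals. The second is asymptotic efficiency: for the signal actually observed, the risk should be equivalent to that of the best fixed parameter, which is called the oracle risk.

The TOWER method [1] corrects a preliminary solution, the predictor, by a nonlinear shrinking function. Red-TOWER takes a wavelet regularization of order $p$ as predictor. Amato and Jin [2, Th. 2] obtained for it the rate $N^{-2p/(2p+1)}$ on $H^p$, with an a priori parameter if $p>1/4$ and with the GCV parameter if $p>1/2$. Their theorem ties the regularity of the signal to the order of the method, and it does not compare the risk with the oracle risk of Red-TOWER itself. They left open the analysis of thresholding predictors. The same shrinking function has since appeared as the self-Wiener filter [3], [4], for which expansions of the risk of a single coefficient are available.

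Efficiency is best understood for linear methods. For ordered linear smoothers, Kneip [5] proved that the Mallows criterion attains the oracle risk up to a lower order term that does not depend on $N$. For soft and block thresholding, the remainders in [6] and [7] grow like a power of the number of coefficients. Jiang and Zhang [8] obtained efficiency for soft-thresholding of sparse signals, even at very small risks, but their analysis excludes discontinuous rules. For hard-thresholding, the sharp results in [9] concern the worst case over sparse classes, and the risk estimate in [10] is consistent only on the scale of the total noise energy. To our knowledge, no analog of Kneip's theorem has been published for hard-thresholding or TOWER.

In this paper, we prove such an analog for Gaussian noise with known, comparable variances and a correlation matrix of bounded norm (Theorem 1). It has leading constant one, its remainder depends only on the oracle risk and the noise level, and it requires nothing of the signal. We then extend the rate in [2] to the Besov scale and to all $p>0$, with a matching lower bound when $\alpha\ge1/r$ (Theorem 2). The minimax rates on Besov balls are classical [11]. They are attained by level-dependent thresholds [12] and, adaptively, by several other methods [7], [13], [14]. What is new here is the region in which Red-TOWER attains them, and its exact rate outside that region. Finally, for white noise and $p>1/2$, Theorem 3 shows that neither GCV nor the Mallows criterion can replace the new criterion.

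Section II describes the model and the criterion. Section III contains the main results. Section IV treats the thresholding predictors, and Section V concludes. The proof of Theorem 1 occupies the Appendix.

## II. BACKGROUND AND NOTATIONS

As in [2], a signal is sampled at $N=2^J$ equispaced points, divided by $\sqrt N$, and transformed by an orthogonal wavelet matrix. This gives
$$Y_k=F_k+\tau s_kz_k,\qquad 0\le k<N,\qquad \tau=\sigma/\sqrt N. \tag{1}$$
The vector $(z_k)$ is centered Gaussian with unit variances. The numbers $\tau$ and $s_k>0$ are known, and $0<b_1\le s_k^2\le b_2$. The norm $\|\cdot\|$ is Euclidean. For the data-driven upper bounds, we also assume
$$\operatorname{Cov}(z)\le\kappa I. \tag{2}$$
White noise corresponds to $s_k=\kappa=1$. We put $y_k=Y_k/(\tau s_k)$ and $\mu_k=F_k/(\tau s_k)$. We also put $a_0=1$ and $a_k=2^j$ for $2^j\le k<2^{j+1}$.

For $|y|\ge2$, let
$$q(y)=\frac y2\Big(1+\sqrt{1-4/y^2}\Big),\qquad\text{so that}\qquad q(y)+1/q(y)=y .$$
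Given a predictor $P_k$, TOWER returns $\tau s_kq(y_k)$ if $|y_k|>2$ and $|P_k|>\tau s_k/|q(y_k)|$, and it returns zero otherwise. Red-TOWER uses $P_k=Y_k/(1+\lambda a_k^{2p}s_k^2)$. Since $yq(y)=q(y)^2+1$, the second condition becomes $q(y_k)^2>\lambda a_k^{2p}s_k^2$. Hence, as in the Appendix of [2], the solution is
$$T^\lambda_k=\tau s_k\,g_{t_k(\lambda)}(y_k),\qquad g_t(y)=q(y)\mathbf 1\{|y|>t\}, \tag{3}$$
with thresholds
$$t_k(\lambda)=\vartheta(\sqrt\lambda\,s_ka_k^p),\qquad \vartheta(a)=\begin{cases}2,&0\le a\le1,\\ a+1/a,&a>1.\end{cases} \tag{4}$$

More generally, we consider (3) in two cases: TOWER, with $q$ as above and $t_{\min}=2$, and hard-thresholding, with $q(y)=y$ and $t_{\min}=0$. In both cases $q$ is odd, and for $u>t_{\min}$ and $t\ge t_{\min}$,
$$u/2\le q(u)\le u,\qquad u-q(u)\le2/u,\qquad q'(u)\ge1,\qquad |y-g_t(y)|\le t. \tag{5}$$
For TOWER, we also have $q'(u)\le1+(u-2)^{-1/2}$.

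We call (3) an *ordered family* if each $t_k:[0,\infty)\to[t_{\min},\infty)$ is continuous, nondecreasing, and unbounded. Its oracle risk is
$$R_N=\inf_{\lambda\ge0}E\|T^\lambda-F\|^2 .$$

When dealing with one coefficient, we drop the index and write
$$y=\mu+z,\qquad \zeta=g_t(y)-\mu,\qquad \rho=\rho(\mu,t)=E\zeta^2 .$$
Let $\phi$ be the standard normal density, let $\pi_\mu(u)=\phi(u-\mu)+\phi(u+\mu)$ be the density of $|y|$, and let
$$\psi(t)=2\int_t^\infty u^2\phi(u)\,du\asymp(1+t)\phi(t).$$
Integration by parts gives Stein's formula [15] with the known correction for jumps [10], [16]:
$$E[z\zeta]=E\big[q'(y)\mathbf 1\{|y|>t\}\big]+q(t)\pi_\mu(t). \tag{6}$$

In [10], the last term is estimated with a Gaussian kernel. We use instead a window on one side of the threshold, normalized to be unbiased at $\mu=0$. For $w\ge1$, define
$$d_{t,w}(y)=q'(y)\mathbf 1\{|y|>t\}+q(t)\,\omega\,\mathbf 1\{t<|y|\le t+h\},$$
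$$h=(t+w^{1/4})^{-5/6},\qquad \omega=\phi(t)\Big/\int_t^{t+h}\phi(u)\,du .$$
We have $\int_t^\infty\phi\le\phi(t)/t$, and $\phi\ge e^{-3/2}\phi(t)$ on $[t,t+\min(h,1/t)]$. Therefore,
$$t\le\omega\le e^{3/2}(t+1/h). \tag{7}$$
Our criterion is
$$U(\lambda,w)=\|Y-T^\lambda\|^2+2\tau^2\sum_ks_k^2\,d_{t_k(\lambda),w}(y_k)+\tau^2w^{4/5}. \tag{8}$$
Its bias is always upward (Lemma 3), which allows the data to select the window along with $\lambda$. The general idea of minimizing an upper estimate of the loss comes from penalized model selection [14] and the risk hull method [17].

**Algorithm 1**

**Input:** The coefficients $Y$ and an ordered family.

**Step 1)** With $M(\lambda)=\sum_k\psi(t_k(\lambda))$, put $\lambda_i=\min\{\lambda\ge0:M(\lambda)\le i\}$ for $i=1,2,\dots$.

**Step 2)** Find a minimizer $(\hat\lambda,\hat w)$ of (8) over $w\in\{1,2,4,\dots\}$ and $\lambda\in\{\lambda_1,\dots,\lambda_w\}$, breaking ties in a fixed order.

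**Step 3)** Return the inverse wavelet transform of $\sqrt N\,T^{\hat\lambda}$.

The search is finite, because $U(\lambda,w)\ge\tau^2w^{4/5}$.

As in [2], smoothness is measured on the discrete coefficients. For $0<r\le2$ and $\alpha'=\alpha+1/2-1/r>0$, the Besov ball $\Theta=\Theta(\alpha,r,L)$ consists of the vectors $F$ such that
$$\Big(\sum_{k:\,a_k=2^j}|F_k|^r\Big)^{1/r}\le L2^{-j\alpha'},\qquad 0\le j<J .$$
The Sobolev ball $\sum_k a_k^{2\alpha}F_k^2\le L^2$ lies in $\Theta(\alpha,2,L)$. Balls with $r>2$ lie in $\Theta(\alpha,2,\sqrt2L)$ by Hölder's inequality. For white noise, the minimax rate on $\Theta$ is $N^{-2\alpha/(2\alpha+1)}$, and the best rate of a linear method is $N^{-2\alpha'/(2\alpha'+1)}$ [11].

## III. EFFICIENCY AND CONVERGENCE OF THE RED-TOWER METHOD

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Lemmas 1–3, and in the proofs of these lemmas we take $\mu\ge0$ by symmetry. We will often use
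$$\pi_\mu(u)\le4\phi(u)+2\mu^2u^2\phi(u/2)\qquad\text{if }|\mu|\le u/2. \tag{9}$$
Indeed, if $|\mu|u\le1$, then $\pi_\mu(u)=2\phi(u)e^{-\mu^2/2}\cosh(\mu u)\le4\phi(u)$. Otherwise, (9) follows from $\pi_\mu(u)\le2\phi(u/2)$.

**Lemma 1:** Let $t\ge t_{\min}$.

i) We have $\rho\ge c\psi(t)$ and $\rho\ge c\min(\mu^2,1)$. If $|\mu|\le t$, then $\rho\ge c\mu^2$.

ii) If $t\ge2$, then $\rho\le C\psi(t)+C\min(\mu^2,t^2)$.

iii) We have $E[z\zeta]\le C\rho$.

iv) If $|\mu|\le t/4$, then $\zeta^2\ge\mu^2$ for every $z$.

*Proof:* i) If $t<2$ or $\mu>t$, then $\zeta\ge1$ on $\{z>2\}$, so that $\rho\ge c$. Otherwise, $\rho\ge\mu^2P(-2\le z\le0)$. This leaves only the first bound for $\mu\le1/2$ and $t\ge2$. In that case, $\zeta\ge t/4$ on $\{z>t\}$, and $t^2P(z>t)\ge c\psi(t)$.

ii) If $\mu>t/2$, use $|\zeta|\le|z|+t$. If $\mu\le t/2$, then $\zeta^2\le\mu^2+4y^2\mathbf 1\{|y|>t\}$, and (9) gives
$$E\big[y^2\mathbf 1\{|y|>t\}\big]\le2\psi(t)+C\mu^2. \tag{10}$$

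iii) If $t<2$ or $\mu>1$, then $\rho\ge c$, so that $E[z\zeta]\le\sqrt\rho\le C\rho$. Otherwise, $E[z\zeta]=E[zg_t(y)]\le2E[y^2\mathbf 1\{|y|>t\}]$, and we apply (10) and i).

iv) Either $g_t(y)=0$ or $|g_t(y)|\ge t/2\ge2\mu$. ∎

We can now state the oracle inequality.

**Theorem 1:** Assume (1) and (2). For every ordered family, every $N$, and every $F\in\mathbb R^N$, Algorithm 1 satisfies
$$E\|T^{\hat\lambda}-F\|^2\le R_N+C\tau^2\big(1+R_N/\tau^2\big)^{4/5}, \tag{11}$$
where $C$ depends only on $b_1$, $b_2$, and $\kappa$.

More generally, take a sequence of ordered families with the same $q$ and with oracle risks $R_N^{(n)}$. In Step 2, minimize for each $w$ over the first $w$ families as well. Then, for every $n\ge1$, the risk of the selected solution is at most
$$R_N^{(n)}+C\tau^2\big(n+R_N^{(n)}/\tau^2\big)^{4/5}. \tag{12}$$

Thus, the risk is at most $(1+o(1))R_N$ whenever $R_N/\tau^2\to\infty$. For Red-TOWER, this holds uniformly in $N$, $F$, and $p$. The proof, given in the Appendix, relies on two further lemmas. The first controls the effect of the grid in Step 1.

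**Lemma 2:** If $t_{\min}\le t'\le t$ and $0<\delta\le1$, then
$$\rho(\mu,t')\le(1+C\delta)\rho(\mu,t)+C\delta^{-4}\big(\psi(t')-\psi(t)\big).$$

*Proof:* Writing $q=q(u)$, we have $\rho(\mu,t')-\rho(\mu,t)=\int_{t'}^tI(u)\,du$ with
$$I(u)=(q^2-2\mu q)\phi(u-\mu)+(q^2+2\mu q)\phi(u+\mu).$$
If $u\le1$, then $I(u)\le u^2\pi_\mu(u)\le4u^2\phi(u)$. If $u>1$, the second term is at most $(u^2+2\mu u)e^{-\mu u}\phi(u)\le2u^2\phi(u)$, and the first is positive only if $\mu\le u/2$. Hence,
$$I(u)\le4u^2\phi(u)+u^2\pi_\mu(u)\mathbf 1\{\mu\le u/2\}.$$

Define $a\ge0$ by $e^{-a^2/10}=\delta$, and let $\mu\le u/2$. For $u\le a$, we have $\pi_\mu(u)\le2\phi(u/2)\le2\delta^{-4}\phi(u)$. For $u>a$, we use (9) and $\int_a^\infty u^4\phi(u/2)\,du\le C\delta$. It follows that
$$\int_{t'}^tI(u)\,du\le C\delta^{-4}\big(\psi(t')-\psi(t)\big)+C\delta\mu^2\mathbf 1\{\mu\le t/2\}.$$
Lemma 1 i) bounds the last term by $C\delta\rho(\mu,t)$. ∎

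The second lemma shows that the bias of the window estimate has a fixed sign and is small relative to the risk.

**Lemma 3:** For all $\mu$, $t\ge t_{\min}$, and $w\ge1$,
$$0\le E\,d_{t,w}(y)-E[z\zeta]\le Cw^{-1/5}\rho(\mu,t).$$

*Proof:* Call the difference $b$. By (6) and the definition of $\omega$,
$$b=q(t)\,\omega\int_t^{t+h}\pi_\mu(u)\Big(1-\frac{\cosh\mu t}{\cosh\mu u}\Big)du\ge0 .$$
The derivative of $\ln\cosh\mu u$ is $\mu\tanh\mu u$, so the bracket is at most $\min\{1,h\mu,h\mu^2(t+1)\}$. Put $\phi^*=\max_{t\le u\le t+h}\phi(u-\mu)$. By (7),
$$b\le Ct(t+1/h)\min\{1,h\mu,h\mu^2(t+1)\}\,h\phi^* .$$
Since $h\le h^{24/25}\le w^{-1/5}$, it suffices to prove $b\le Ch^{24/25}\rho$.

If $\mu\le t/2$, then $\phi^*\le\phi(t/2)$, and therefore $b\le Ch\mu^2\le Ch\rho$.

Now let $\mu>t/2$. Then $b\le Ct(t+\mu)h\phi^*\le Ch\mu^2\phi^*$, and $\rho\ge c$ by Lemma 1 i). Put $G=h^{-1/25}\ge1$. There are three cases.

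- If $t\le2$, then $\mu^2\phi^*\le C$.
- If $x:=\mu-t-1\ge G$, then $t\le h^{-6/5}\le x^{30}$, so that $\mu^2\phi^*\le Cx^{60}\phi(x)\le C$.
- If $t>2$ and $\mu<t+1+G$, then for $u\in[t,t+h]$ and $u'\in[t-1/G,t]$,
$$\frac{\phi(u-\mu)}{\phi(u'-\mu)}=\exp\Big\{(u-u')\Big(\mu-\frac{u+u'}2\Big)\Big\}\le\exp\Big\{\frac2G\cdot3G\Big\}=e^6 .$$
Integration in $u'$ gives $\mu^2\phi^*\le e^6G\mu^2P(|y|\le t)\le e^6G\rho$.

In each case, $b\le ChG\rho=Ch^{24/25}\rho$. ∎

We turn to the convergence rates. For $\nu=L/\tau\ge1$, set
$$\alpha_p=\Big(1+\frac1{2p}\Big)\alpha',\qquad \beta=\min(\alpha,\alpha_p),$$
$$m=\begin{cases}\nu^{2/(2\beta+1)},&\alpha\ne\alpha_p,\\[2pt] \big[\nu(1+\ln\nu)^{1/r}\big]^{2/(2\alpha+1)},&\alpha=\alpha_p.\end{cases}$$
When $\alpha\ne\alpha_p$, we thus have
$$\tau^2m=L^{2/(2\beta+1)}\Big(\frac{\sigma^2}N\Big)^{2\beta/(2\beta+1)} .$$

**Theorem 2:** In the model (1), let $T^\lambda$ be the Red-TOWER solution of any order $p>0$. Let $0<r\le2$, $\alpha'>0$, and $L\ge\tau$.

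i) If $\lambda=m^{-2p}$, then $\sup_{F\in\Theta}E\|T^\lambda-F\|^2\le C\tau^2m$.

ii) Under (2), the same bound holds for the parameter $\hat\lambda$ of Algorithm 1, which does not use $\alpha$, $r$, or $L$.

iii) If $\alpha\ge1/r$, and $L$ and $\sigma$ are fixed, then for all large $N$,
$$\sup_{F\in\Theta}E\Big[\inf_{\lambda\ge0}\|T^\lambda-F\|^2\Big]\ge c\tau^2m .$$

The constants depend only on $p,\alpha,r,b_1,b_2$ and, in ii), on $\kappa$.

*Proof:* i) There are at most $2m$ indices with $a_k\le m$, and for them $t_k\le C$. For the other indices, (4) gives $c(a_k/m)^p\le t_k\le C(a_k/m)^p$. Since $\psi(t)\le Ct^{-2/p}$, it follows that $M(\lambda)\le Cm$. Define
$$\eta(a)=\tau(a/m)^p,\qquad \Lambda(a)=La^{-\alpha'},\qquad B(a)=\eta(a)^{2-r}\Lambda(a)^r .$$
We use Lemma 1 ii), the inequality $\min(F_k^2,\eta^2)\le\eta^{2-r}|F_k|^r$, and the fact that the $\ell_2$ norm is at most the $\ell_r$ norm. They give
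$$E\|T^\lambda-F\|^2\le C\tau^2m+C\sum_{2^j>m}\min\{B(2^j),\Lambda(2^j)^2\}. \tag{13}$$

Let $x$ solve $\eta(x)=\Lambda(x)$. Then $B(x)=\Lambda(x)^2=\tau^2(x/m)^{2p}$, and $\sum_{2^j>x}\Lambda(2^j)^2\le CB(x)$. Moreover, $B$ is a power function whose exponent $p(2-r)-r\alpha'$ has the sign of $\alpha-\alpha_p$. Using $1+r\alpha'=r(\alpha+1/2)$, we find the following.

- If $\alpha<\alpha_p$, then $B$ decreases, $B(m)=\tau^2m$, and $(x/m)^{p+\alpha'}=m^{1/r}$.
- If $\alpha>\alpha_p$, then $B$ increases, $x=m^{1+1/(2p)}$, and $B(x)=\tau^2m$.
- If $\alpha=\alpha_p$, then $B\equiv\tau^2m/(1+\ln\nu)$, and $(x/m)^{2p}=m/(1+\ln\nu)$.

In the first two cases, the sum in (13) is controlled by geometric series. In the third, at most $C(1+\ln\nu)$ levels satisfy $m<2^j\le x$. The sum is therefore at most $C\tau^2m$ in all cases.

ii) Combine i) with (11) and $m\ge1$.

iii) The three cases above also show that $x/m\to\infty$ as $N\to\infty$ and that, for large $N$,
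$$\sum_{m<2^j\le x}B(2^j)\ge c\tau^2m. \tag{14}$$
Since $x^{\alpha'}=\nu(m/x)^p=o(\nu)$ and $\alpha'\ge1/2$, we have $x=o(N)$. Hence, all levels in (14) are present in the model.

On each of these levels, let $F$ have
$$\min\Big\{2^j,\big\lfloor(\Lambda(2^j)/\eta(2^j))^r\big\rfloor\Big\}$$
entries equal to $\min(1,b_1/4)\,\eta(2^j)$, and let all other entries vanish. Then $F\in\Theta$. As $\eta(2^j)\le\Lambda(2^j)$, the energy on such a level is at least $c\min\{\tau^2m,B(2^j)\}$. Thus, $\|F\|^2\ge c\tau^2m$ by (14).

If $\lambda\ge m^{-2p}$, then $|\mu_k|\le t_k(\lambda)/4$ for all $k$, and Lemma 1 iv) gives $\|T^\lambda-F\|^2\ge\|F\|^2$.

If $\lambda<m^{-2p}$, then $t_k(\lambda)=2$ and $F_k=0$ for all $k<K:=\lfloor\min(1,b_2^{-1/(2p)})\,m\rfloor$. Since $|q|\ge1$,
$$\|T^\lambda-F\|^2\ge b_1\tau^2D_K,\qquad D_K=\#\{k<K:|z_k|>2\}. \tag{15}$$
Because $D_K\le m$, the infimum of the loss over all $\lambda$ is at least $c\tau^2D_K$. Finally, $ED_K\ge cm$. ∎

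For $r=2$, we always have $\beta=\alpha$. Hence, Red-TOWER of any order $p>0$ attains the rate $N^{-2\alpha/(2\alpha+1)}$ on every Sobolev ball of regularity $\alpha>0$. The a priori result of [2] is the case $\alpha=p>1/4$. For $r<2$, we have $\beta>\alpha'$, so under white noise Red-TOWER converges faster than every linear method. Any fixed $p<1/2$ gives the minimax rate for all $r\ge1$ and $\alpha\ge1/r$. The remaining balls are covered by selecting the order as well.

**Corollary 1:** Assume (1) and (2), and apply the second part of Theorem 1 to the Red-TOWER families of orders $p,p/2,p/3,\dots$. For all $0<r\le2$, $\alpha'>0$, and $L\ge\tau$, the risk on $\Theta$ is at most $CL^{2/(2\alpha+1)}(\sigma^2/N)^{2\alpha/(2\alpha+1)}$, with $C$ depending only on $p,\alpha,r,b_1,b_2,\kappa$.

*Proof:* Choose $n$ with $\alpha_{p/n}>\alpha$, and use (12) and Theorem 2 i). ∎

We next examine the two criteria proposed in [2]. For white noise, put $u_k=\lambda a_k^{2p}$ and
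$$S(\lambda)=\sum_k\Big(\frac{u_k}{1+u_k}\Big)^2Y_k^2,\qquad H(\lambda)=\sum_k\frac1{1+u_k}.$$
GCV minimizes $S/(1-H/N)^2$, and the Mallows criterion minimizes $S+2\tau^2H$. Both are extended by continuity to $0\le\lambda\le\infty$.

**Theorem 3:** Let the noise be white, and fix $p>1/2$, $\alpha'>0$, $L$, and $\sigma$. Let $\tilde\lambda$ be selected by GCV or by the Mallows criterion. For all large $N$, there is an $F$ with one nonzero coefficient and $\sum_ka_k^{2\alpha'}F_k^2\le L^2$ for which Red-TOWER satisfies
$$E\|T^{\tilde\lambda}-F\|^2\ge cN^{-2\alpha'/(2\alpha'+1)}\qquad\text{and}\qquad E\|T^{\tilde\lambda}-F\|^2\ge N^{c}(R_N+\tau^2),$$
where $c>0$ does not depend on $N$.

*Proof:* For a power of two $K<N$, put $\lambda_*=K^{-2p}/2$. Since $p>1/2$, we have $H(\lambda_*)\le C_pK$. Take the largest power of two $K$ such that $100C_p\tau^2K\le L^2K^{-2\alpha'}$. Then $K\asymp N^{1/(2\alpha'+1)}=o(N)$. Let $F_K^2=100C_p\tau^2K$, and let the other coefficients vanish.

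With probability tending to one, $Y_K^2\ge50C_p\tau^2K$ and $S(\lambda_*)\le\|Y\|^2\le2N\tau^2$. For large $N$, we have $(1-H/N)^{-2}\le1+3H/N$ at $\lambda_*$. On this event, both criteria at $\lambda_*$ are therefore at most $S(\lambda_*)+6C_p\tau^2K$.

Every term of $S$ is nondecreasing in $\lambda$. For $\lambda\ge K^{-2p}$, both criteria are thus at least
$$S(\lambda)\ge S(\lambda_*)+\Big(\frac14-\frac19\Big)Y_K^2>S(\lambda_*)+6C_p\tau^2K .$$
Hence, $\tilde\lambda<K^{-2p}$ on this event, and (15) holds there with $b_1=1$. As $D_K\le K$, the risk is at least $\tau^2K\big(P(|z|>2)-o(1)\big)$. This is the first bound.

The vector $F$ belongs to $\Theta(\alpha'+1/2,1,L)$, for which $\beta>\alpha'$. Theorem 2 i) then gives the second bound. ∎

Theorem 3 is consistent with the rate in [2]. It shows that GCV is not efficient for the Red-TOWER risk, even within a ball of $H^p$. It also shows that, with GCV, Red-TOWER cannot improve on the linear rate on any ball $\Theta$.

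## IV. OTHER TOWER METHODS

Let the predictor be hard- or soft-thresholding at level $\lambda\tau s_k$.

**Hard-TOWER:** A coefficient is retained exactly when $|y_k|>\max(2,\lambda)$. This is (3) with $t_k(\lambda)=\max(2,\lambda)$, which is also the rule studied in [4].

**Soft-TOWER:** For $|y_k|>2$, the condition $|y_k|-\lambda>1/|q(y_k)|$ is equivalent to $|q(y_k)|>\lambda$. This is (3) with $t_k(\lambda)=\vartheta(\lambda)$.

The two methods are therefore parametrizations of the same set of solutions. This explains their similar performance in the experiments of [2], where both thresholds were optimized.

**Corollary 2:** Assume (1) and (2). Hard-TOWER, Soft-TOWER, and hard-thresholding, with the threshold selected by Algorithm 1, satisfy (11). If moreover $0<r\le2$, $\alpha'>0$, $N\ge8$, and $L\ge\tau\sqrt{2\ln N}$, then their risk on $\Theta$ is at most
$$CL^{2/(2\alpha+1)}\Big(\frac{\sigma^2\ln N}N\Big)^{2\alpha/(2\alpha+1)},$$
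with $C$ depending only on $\alpha,r,b_1,b_2,\kappa$.

*Proof:* All three families are ordered, and each contains the constant threshold $t=\sqrt{2\ln N}\ge2$. Put $\eta=\tau t$ and $m=(L/\eta)^{2/(2\alpha+1)}$. Since $N\psi(t)\le Ct$, Lemma 1 ii) gives
$$R_N\le C\tau^2t+C\eta^2m+C\sum_{2^j>m}\eta^{2-r}L^r2^{-jr\alpha'}\le C\eta^2m .$$
Now apply (11). ∎

For hard-thresholding this rate is classical, and the new statement is (11).

## V. CONCLUSIONS

Under the noise assumptions (1) and (2), the parameter of Red-TOWER can be chosen from the data so that the oracle risk is attained with leading constant one. In units of $\tau^2$, the remainder depends only on that risk. The same criterion provides an efficient threshold for Hard-TOWER, Soft-TOWER, and hard-thresholding. On Besov balls with $r\le2$ and $\alpha\ge1/r$, Red-TOWER of order $p$ can attain the rate $N^{-2\alpha/(2\alpha+1)}$ if and only if $\alpha<\alpha_p$.

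We do not claim that the exponent $4/5$ is optimal, and we have not tested the criterion numerically. The case of an estimated variance is not treated. Neither is Neigh-TOWER, whose predictor couples neighboring coefficients.

## APPENDIX
## PROOF OF THEOREM 1

Constants now depend only on $b_1$, $b_2$, and $\kappa$. We use the Gaussian Hölder inequality [18, Th. 1(i)]: under (2), nonnegative measurable functions $f_k$ satisfy
$$E\prod_kf_k(z_k)\le\prod_k\big(Ef_k(z_k)^\kappa\big)^{1/\kappa}. \tag{16}$$
For white noise, this follows from independence. A similar decoupling of correlated observations is used in [19].

For a deterministic threshold vector $\mathbf t=(t_k)$, put
$$\mathcal L(\mathbf t)=\sum_ks_k^2\zeta_k^2,\qquad X(\mathbf t,w)=\sum_ks_k^2\big(z_k\zeta_k-d_{t_k,w}(y_k)\big).$$
The loss is $\tau^2\mathcal L$. Since $y-g_t(y)=z-\zeta$, the criterion satisfies
$$U/\tau^2=\sum_ks_k^2z_k^2+\mathcal L-2X+w^{4/5}. \tag{17}$$

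The main part of the proof is the following estimate. If $w\ge1$, $\sum_k\psi(t_k)\le w\le v$, and $\delta=v^{-1/5}$, then
$$E\Big(X(\mathbf t,w)-\delta\mathcal L(\mathbf t)-\tfrac12v^{4/5}\Big)_+\le Cv^{-3}. \tag{18}$$

To prove it, let $A=A_0v^{1/4}$, where $A_0\ge8$ is a sufficiently large constant. Note that $\delta A=A_0\delta^{-1/4}\ge A_0$. The constants in the three coefficientwise estimates below do not depend on $A_0$. Split the indices into
$$Z_1=\{k:t_k\le A\},\qquad Z_2=\{k:t_k>A,\ |\mu_k|>t_k/4\},\qquad Z_3=\{k:t_k>A,\ |\mu_k|\le t_k/4\}.$$
For each $k$, we construct a function $W_k$ of $z_k$ such that
$$Ee^{\gamma W_k}\le1\qquad\text{for }0\le\gamma\le c\delta/A^2. \tag{19}$$
We drop the index and write $d=d_{t,w}(y)$.

**The set $Z_1$.** Let $\tilde d\le d$ be obtained by replacing $q'$ with $\min(q',A)$, and put
$$W=z\zeta-\tilde d-\delta\zeta^2\ \ge\ z\zeta-d-\delta\zeta^2 .$$
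The truncation matters only for TOWER, and only if $t<|y|<2+(A-1)^{-2}$. In that case $t<3$, so $\rho\ge c$. The bound on $q'$ after (5) thus gives $E(d-\tilde d)\le C\rho/A$. By Lemma 3, $EW\le-\delta\rho/2$ when $A_0$ is large.

Since $1/h\le2A$, (5) and (7) give $|\zeta|\le|z|+A$ and $0\le\tilde d\le CA^2$. On $\{|z|\le2A\}$, we therefore have
$$|W|\le CA^2,\qquad W^2\le CA^2(\zeta^2+d).$$
On $\{|z|>2A\}$, we have $|W|\le Cz^2$. Also, $Ed\le C\rho$ by Lemma 1 iii) and Lemma 3. For $0\le\gamma\le c/A^2$, it follows that
$$E\big[W^2e^{\gamma|W|}\big]\le CA^2\rho+CE\big[z^4e^{z^2/8}\mathbf 1\{|z|>2A\}\big]\le CA^2\rho+Ce^{-A^2}\le CA^2\rho .$$
The last step uses $\rho\ge c\psi(A)\ge ce^{-A^2/2}$. From $e^x\le1+x+x^2e^{|x|}$, we get
$$Ee^{\gamma W}\le1-\gamma\delta\rho/2+C\gamma^2A^2\rho,$$
which proves (19).

**The set $Z_2$.** Put
$$W=z^2-1-\frac{\delta z^2}2+\frac{2|z|}A+\frac4{A^2}+\Big(1+\frac{z^2}\delta\Big)\mathbf 1\{|z|>\delta A/8\}.$$
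We first check that $z\zeta-d-\delta\zeta^2\le W$.

If $|y|>t$, then $d\ge1$ and $|\zeta-z|\le2/A$. Hence, $z\zeta\le z^2+2|z|/A$ and $\zeta^2\ge z^2/2-4/A^2$, which gives the inequality.

If $|y|\le t$, the left side equals $-z\mu-\delta\mu^2$. For $|z|\le\delta A/8$, this is at most $-\delta\mu^2/2\le-1\le W$, because $|\mu|>A/4$. For $|z|>\delta A/8$, it is at most $z^2/(4\delta)\le W$.

By Markov's inequality and $(\delta A)^{-8}=A_0^{-8}\delta^2$,
$$EW\le-\frac\delta2+\frac2A+\frac4{A^2}+\frac C\delta(\delta A)^{-8}\le-\frac\delta4$$
when $A_0$ is large. Moreover, $|W|\le CA(1+z^2)$, so $E[W^2e^{\gamma|W|}]\le CA^2$ for $0\le\gamma\le c/A^2$. The same expansion as before proves (19).

**The set $Z_3$.** Put $W=-z\mu-\delta\mu^2/2$. Then $Ee^{\gamma W}=e^{\gamma(\gamma-\delta)\mu^2/2}$, so (19) holds.

By (5) and (7), $d\ge t^2-2$ when $t<|y|\le t+h$. Also, $zg_t(y)\le(y^2+|\mu y|)\mathbf 1\{|y|>t\}$. Together with Lemma 1 iv), this gives
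$$z\zeta-d-\delta\zeta^2\le W+\xi-\delta\mu^2/2,$$
where
$$\xi=(y^2-t^2+2)\mathbf 1\{|y|>t\}+|\mu y|\mathbf 1\{|y|>t\}+t^2\mathbf 1\{|y|>t+h\}.$$
We claim that
$$E\xi^n\le Ct^{-2}\big(\mu^2+\psi(t)\big),\qquad n\in\{1,9\}. \tag{20}$$

Bound the density of $|y|$ by (9). Since $\xi\le2y^2$, the second term of (9) contributes at most $C\mu^2\int_t^\infty u^{2n+2}\phi(u/2)\,du\le C\mu^2t^{-2}$. For the term $4\phi(u)$, we treat the three summands of $\xi$ separately.

- The substitution $x=(u^2-t^2)/2$ gives $\int_t^\infty(u^2-t^2+2)^n\phi(u)\,du\le C\phi(t)/t\le Ct^{-2}\psi(t)$.
- The second summand contributes at most $C|\mu|^nt^{n-1}\phi(t)$. For $n=9$, this is at most $C\mu^2t^{-2}$, since $|\mu|\le t$. For $n=1$, we have $|\mu|\phi(t)\le\mu^2t^{-2}+t^2\phi(t)^2\le Ct^{-2}(\mu^2+\psi(t))$.
- Since $t\ge w^{1/4}$, we have $th\ge t^{1/6}/2$. The third summand thus contributes at most $Ct^{2n}e^{-th}\phi(t)/t\le Ct^{-2}\psi(t)$.

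This proves (20).

**Summation over the coefficients.** Put
$$\Xi=\sum_{k\in Z_3}s_k^2\xi_k,\qquad V=v+\sum_{k\in Z_3}\mu_k^2,\qquad a=\frac\delta2\sum_{k\in Z_3}s_k^2\mu_k^2+\frac{v^{4/5}}4 .$$
As $v^{4/5}=\delta v$, we have $a\ge c\delta V$. The three estimates above give
$$X-\delta\mathcal L-\tfrac12v^{4/5}\le\Big(\sum_ks_k^2W_k-\tfrac14v^{4/5}\Big)+(\Xi-a). \tag{21}$$

By (20), $\sum_{k\in Z_3}E\xi_k^n\le CA^{-2}V$ for $n\in\{1,9\}$. Since $A^{-2}\le A_0^{-2}\delta$, we can now fix $A_0$ so large that also $E\Xi\le a/4$.

By (16) and (19), $E\exp(\gamma\sum_ks_k^2W_k)\le1$ for $\gamma=cv^{-7/10}$. Because $x_+\le\gamma^{-1}e^{\gamma x}$, the expected positive part of the first bracket in (21) is at most
$$Cv^{7/10}\exp(-cv^{1/10})\le Cv^{-3}.$$

For the second bracket, let $\Xi'=\sum_{k\in Z_3}s_k^2\xi_k\mathbf 1\{\xi_k\le\sqrt V\}$. Then
$$E(\Xi-\Xi')\le b_2V^{-4}\sum_{k\in Z_3}E\xi_k^9\le CV^{-3}.$$
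Take $\gamma'=1/(\kappa b_2\sqrt V)$. By (16) and the inequality $e^x\le1+2x$ on $[0,1]$,
$$Ee^{\gamma'\Xi'}\le e^{2\gamma'E\Xi}\le e^{\gamma'a/2}.$$
Since $\delta\ge V^{-1/5}$, we obtain
$$E(\Xi'-a)_+\le e^{-\gamma'a/2}/\gamma'\le C\sqrt V\exp(-cV^{3/10})\le CV^{-3}.$$
As $V\ge v$, this proves (18).

**The selection step.** In both parts of the theorem, the threshold vectors considered at a given $w$ form a deterministic set $\mathcal T_w$. It has at most $w^2$ elements, each satisfying $\sum_k\psi(t_k)\le w$.

Fix a power of two $w_0\ge2^{10}$, and put $\delta_0=w_0^{-1/5}\le1/4$. Let $\Omega$ be the sum of the positive parts in (18) over all $w\in\{1,2,4,\dots\}$ and $\mathbf t\in\mathcal T_w$, with $v=\max(w,w_0)$. Then $E\Omega\le C\sum_ww^{-1}\le C$. For all candidates simultaneously,
$$2X(\mathbf t,w)\le2\delta_0\mathcal L(\mathbf t)+w^{4/5}+w_0^{4/5}+2\Omega .$$

Let $\hat{\mathbf t}$ be the selected vector, and let $\mathbf t^0\in\mathcal T_{w_0}$ be deterministic. By (17) and the minimizing property,
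$$(1-2\delta_0)\mathcal L(\hat{\mathbf t})\le\mathcal L(\mathbf t^0)-2X(\mathbf t^0,w_0)+2w_0^{4/5}+2\Omega .$$
Lemma 3 gives $-EX(\mathbf t^0,w_0)\le C\delta_0E\mathcal L(\mathbf t^0)$. Therefore,
$$E\mathcal L(\hat{\mathbf t})\le(1+C\delta_0)E\mathcal L(\mathbf t^0)+Cw_0^{4/5}. \tag{22}$$

Finally, fix a parameter $\lambda$ in the $n$th family, with $n=1$ if there is only one family. Let $R=E\mathcal L(\mathbf t(\lambda))$, and let $w_0$ be the smallest power of two that is at least $\max\{2^{10},n,R,M(\lambda)+1\}$. Lemma 1 i) gives $M(\lambda)\le CR$, so $w_0\le C(n+R)$.

With $i=\lceil M(\lambda)\rceil$, take $\mathbf t^0=\mathbf t(\lambda_i)\in\mathcal T_{w_0}$. Then $\lambda_i\le\lambda$ and $0\le M(\lambda_i)-M(\lambda)\le1$. Summing Lemma 2 over $k$, with $\delta=\delta_0$, gives
$$E\mathcal L(\mathbf t^0)\le(1+C\delta_0)R+Cw_0^{4/5}.$$
Insert this in (22) and use $\delta_0R\le w_0^{4/5}$. The result is
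$$E\mathcal L(\hat{\mathbf t})\le R+C(n+R)^{4/5}.$$
Multiplying by $\tau^2$ and taking the infimum over $\lambda$ proves (11) and (12). ∎
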